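\documentclass[11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title[A hidden normal component of alignment scores]{A hidden normal component of binary alignment scores and an obstruction to the Tracy--Widom law at $n^{3/4}$ gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We align two independent uniform binary strings of lengths $n-k$ and $n$ by inserting $k$ gaps into the shorter one. A match scores $1$ and a mismatch scores $-1$, so the scoring function has no additive part. We show that the optimal score still has a normal component, and we compute it.

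If $k\to\infty$ and $k=o(n)$, the centered conditional mean of the score given either string is, up to $o(\sqrt k)$, an explicit quadratic form in that string, with variance asymptotic to $(4/\pi-1)k$. If also $k\gg\sqrt{n\log n}$, the remainder is asymptotically independent of the two forms. Hence there is no Tracy--Widom limit on the usual scale $n^{1/2}k^{-1/6}$ when $cn^{3/4}\le k=o(n)$. For $n\log\log n/\log n\ll k\ll n$ the remainder is negligible, and the score is asymptotically normal with variance $(8/\pi-2)k$. When $k$ is a small fixed proportion of $n$, no normalization gives a Tracy--Widom limit.
\end{abstract}

\maketitle

\section{Introduction}

Two DNA strings are usually declared related when their optimal alignment score is larger than chance would explain. To calibrate such a test, one needs the law of the score of two independent strings. One also needs to know which part of its fluctuation comes from each string taken alone, since that part carries no information on how the two fit together.

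{\footnotesize For a small example, take $X=abaa$ and $Y=aababa$, and insert two gaps into $X$. The alignment
\[
\begin{array}{c||c|c|c|c|c|c}
X&a& &b&a& &a\\\hline
Y&a&a&b&a&b&a
\end{array}
\]
has four matches and score $4$. The string $Y'=aaaabb$ has the same letters as $Y$, but its best score against $X$ is $2$. A string with many runs has many different subsequences, and so it tends to align well with anything. Letter counts do not detect this advantage.\par}
\medskip

Duan, Matzinger and Popescu \cite{DMP} observed that the additive part of a scoring function contributes a normal term which depends only on letter counts. They proposed to remove it and asked whether what remains is Tracy--Widom. For binary strings with $k$ gaps in one string, the scoring function that remains is the product $S_2(x,y)=xy$ of letters $\pm1$. Let $L$ be the optimal score. With one string replaced by normal variables, and $k=n^\alpha$ with $0<\alpha<1/9$, they obtained a Tracy--Widom limit for $L$ on the scale $n^{1/2}k^{-1/6}$. Their main open problem is the case where $k$ is of order $n$. There they read their simulations as indicating fluctuations of order $n^{1/3}$.

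\emph{We show, for uniform binary strings, that a second normal component survives. For $1\ll k\ll n$ it is an explicit quadratic function of each string, of total variance about $(8/\pi-2)k$. It excludes the Tracy--Widom limit on the scale $n^{1/2}k^{-1/6}$ whenever $cn^{3/4}\le k\ll n$.}

\emph{For $n\log\log n/\log n\ll k\ll n$, this component accounts for all of the fluctuation. In particular, for $k=\lfloor\theta n\rfloor$ with $\theta$ small, the variance is linear in $n$, the law is close to normal, and the question of \cite{DMP} has a negative answer.}

Here is the mechanism. In the limit, $L$ becomes the Brownian functional
\begin{equation}\label{brown}
\mathcal B(T,\kappa)=\max_{0=t_0\le t_1\le\dots\le t_{\kappa+1}=T}\ \sum_{d=0}^{\kappa}\big(W_d(t_{d+1})-W_d(t_d)\big).
\end{equation}
If we condition on one string, then $W_d$ and $W_{d+\ell}$ are not quite independent. Their correlation is the empirical autocorrelation $\rho_\ell$ of that string at lag $\ell$. To first order, this multiplies the mean $2\sqrt{nk}$ by $1-\frac12\sum a_\ell\rho_\ell$, where $\sum a_\ell x^\ell=1-\sqrt{1-x}$. Since $\rho_\ell$ has order $n^{-1/2}$, the effect has order $\sqrt k$. It reaches $n^{1/2}k^{-1/6}$ at $k=n^{3/4}$. The difficulty is to identify a term of order $\sqrt k$ when the Brownian approximation only gives the mean up to $o(\sqrt{nk})$.

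We expect a Tracy--Widom limit for all $1\ll k\ll n^{3/4}$ and a normal limit for all $n^{3/4}\ll k\ll n$. We do not prove the first statement, and we prove the second only in the range given above.

\subsection{History of this problem}
The study of random alignment scores starts with Chv\'atal and Sankoff \cite{CS}, and Waterman \cite{Wat} conjectured that the variance is linear. This was established for strongly biased letters by Lember and Matzinger \cite{LM} and for an asymmetric scoring function by Houdr\'e and Matzinger \cite{HoM}. Central limit theorems under a lower bound on the variance are the subject of \cite{HI,GHI}. These works do not constrain the number of gaps and do not give the value of the variance. The model with a fixed proportion of gaps in one string was studied by Hauser and Matzinger \cite{HM1}. Jeong and Pernice \cite{JP} treat a related polymer model with the same rank one dependence.

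For independent Brownian motions, \eqref{brown} is distributed as the top eigenvalue of a GUE matrix \cite{Bar,GTW}. This gives Tracy--Widom limits for last passage percolation with independent weights in thin rectangles \cite{BS,BM}. Our component has no counterpart in those models. It appears because every letter is shared by a whole row or column of weights.

Several of our tools are borrowed. Reading statistics of optimal alignments from a convex limit is an idea found in \cite{HM2}. Our block estimate is in the spirit of Alexander \cite{Ale}. Averaging over shifts before using hypercontractivity is due to Benjamini, Kalai and Schramm \cite{BKS}, and the link between small variance and chaos is due to Chatterjee \cite{Cha}. To compute $a_\ell$ we apply the entropy production method of \cite{GPV} to the polymer of O'Connell and Yor \cite{OY}. The environment near a geodesic was determined for exponential weights, by other methods, in \cite{MSZ}.

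In Section~\ref{s:2} we decompose the score and state the theorems. Section~\ref{s:3} finds, by convexity, the mean of the letter aligned with a given position. Section~\ref{s:4} deduces the theorems. Two technical results are proved in Section~\ref{s:5}.

\section{Quadratically decomposing the optimal score}\label{s:2}

Let $X=X_1\dots X_{n-k}$ and $Y=Y_1\dots Y_n$ consist of independent uniform signs. We put
\[
L=\max_{0\le d_1\le\dots\le d_{n-k}\le k}\ \sum_{i=1}^{n-k}X_iY_{i+d_i},\qquad \eps=\frac kn .
\]
Define $a_1=\frac12$, $a_2=\frac18$, $a_3=\frac1{16},\dots$ by $\sum_{\ell\ge1}a_\ell x^\ell=1-\sqrt{1-x}$. These numbers are positive and have sum $1$. By Parseval's identity,
\[
\sum_{\ell\ge1}a_\ell^2=\frac1{2\pi}\int_0^{2\pi}|1-e^{it}|\,dt-1=\frac4\pi-1 .
\]
For a string $U$ let
\[
G(U)=-\sqrt\eps\sum_{i<j}a_{j-i}U_iU_j .
\]
The terms with $j=i+1$ add up to $\sqrt\eps$ times the centered number of runs of $U$. For $k=o(n)$, both $G(X)/\sqrt k$ and $G(Y)/\sqrt k$ converge to $\mathcal N(0,4/\pi-1)$, together with their variances. To see this, truncate the lag and apply the central limit theorem for finitely dependent variables. We define the remainder $R$ by
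\[
L=E[L]+G(X)+G(Y)+R .
\]

\begin{theorem}\label{t:1}
Let $k\to\infty$ and $k=o(n)$.

\emph{(i)} $E[R\mid X]/\sqrt k$ and $E[R\mid Y]/\sqrt k$ tend to $0$ in $L^2$. In particular, $\liminf \Var(L)/k\ge 8/\pi-2$.

\emph{(ii)} Assume also that $k^2/(n\log n)\to\infty$. Then for every real $x$, uniformly over functions $\phi,\psi$ bounded by $1$,
\[
E\big[e^{ixR/\sqrt k}\phi(X)\psi(Y)\big]-E\big[e^{ixR/\sqrt k}\big]\,E[\phi(X)]\,E[\psi(Y)]\longrightarrow0 .
\]
\end{theorem}

\begin{theorem}\label{t:2}
Let $k=o(n)$ and $k\log n/(n\log\log n)\to\infty$. Then $E[R^2]=o(k)$. Consequently
\[
\Var(L)\sim\Big(\frac8\pi-2\Big)k
\qquad\text{and}\qquad
\frac{L-E[L]}{\sqrt k}\Longrightarrow\mathcal N\Big(0,\frac8\pi-2\Big).
\]
\end{theorem}

\begin{corollary}\label{c:1}
\emph{(i)} Let $k=o(n)$ and $\liminf k/n^{3/4}>0$. For no choice of constants $c_n$ does $(L-c_n)/(n^{1/2}k^{-1/6})$ converge to a Tracy--Widom law. If $k/n^{3/4}\to\infty$, this sequence is not tight.

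\emph{(ii)} Let $k=\lfloor\theta n\rfloor$. Then $\lim_{\theta\to0}\limsup_n E[R^2]/k=0$. For all small enough $\theta>0$, the variance of $L$ is of order $n$, and no affine normalization of $L$ converges to a Tracy--Widom law.
\end{corollary}

\begin{proof}
(i) Theorem~\ref{t:1}(ii) gives
\[
E\,e^{ix(L-c_n)/\sqrt k}=e^{-(4/\pi-1)x^2}\,E\,e^{ix(R+E[L]-c_n)/\sqrt k}+o(1).
\]
By L\'evy's theorem, every subsequential limit law of $(L-c_n)/\sqrt k$ is a convolution with a nondegenerate normal law. The ratio of $\sqrt k$ to $n^{1/2}k^{-1/6}$ is $(k/n^{3/4})^{2/3}$. If it tends to infinity along a subsequence, tightness would make the limit a point mass, which is impossible. If it has a finite positive limit, the Tracy--Widom law would have a normal factor. Its left tail at $-y$ would then be at least $ce^{-Cy^2}$, whereas it is at most $e^{-cy^3}$ for large $y$ \cite{RRV}.

(ii) If the first claim failed, we could choose $\theta_i\to0$ and $n_i$ with $\theta_i\ge(\log n_i)^{-1/2}$ contradicting Theorem~\ref{t:2}. So for small $\theta$ the variance is of order $n$, and all subsequential limits of $(L-E[L])/\sqrt k$ are close to $\mathcal N(0,8/\pi-2)$. By the convergence of types theorem, this normal law is not in the closure of the affine images of a Tracy--Widom law. The same theorem then gives the last claim.
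\end{proof}

\section{Fixing one string and perturbing its letters}\label{s:3}

From now on $\eps\to0$ and $k\to\infty$. We treat the two strings together. Let $U$ be one of them and $N$ its length. Let $\xi$ be the other one, extended to an infinite string of independent signs. An alignment $\gamma$ is described by the number $d_j$ of gaps used up to the letter $U_j$, with $d_0=0$. We write $z_j(\gamma)$ for the letter facing $U_j$:
\begin{itemize}
\item if $U=X$, then $z_j=\xi_{j+d_j}$;
\item if $U=Y$, then $z_j=\xi_{j-d_j}$ when $d_j=d_{j-1}$, and $z_j=0$ when $d_j=d_{j-1}+1$.
\end{itemize}
The score of $\gamma$ is $\ip U{z(\gamma)}$. The pointwise maximum and minimum of two alignments are alignments, and the sum of the two scores is unchanged. Hence there are a highest and a lowest optimal alignment.

We now allow a real vector $y$ of any length in place of $U$. Let $M_\kappa(y)$ be the maximum of $\ip y{z(\gamma)}$ over alignments in which $d$ ends at $\kappa$. Put
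\[
P(y)=\max_\kappa\big(\sqrt\eps M_\kappa(y)-\kappa\big),\qquad
p(y)=\max_\kappa\big(\sqrt\eps\,E_\xi M_\kappa(y)-\kappa\big).
\]
A convex $\lambda$-Lipschitz function of independent signs is subgaussian around its mean, with variance parameter $C\lambda^2$ (Talagrand's inequality, see \cite{BLM}). This applies to $M_\kappa(y)$ with $\lambda=\|y\|$ and to $P(y)$ with $\lambda=\sqrt\eps\|y\|$.

\begin{lemma}\label{l:chain}
We have $E_\xi\max_{\kappa'\le\kappa}M_{\kappa'}(y)\le C\sqrt\kappa\|y\|$, and hence $0\le p(y)\le C\eps\|y\|^2$. If $y$ is cut into consecutive blocks $y_a$ and $T\ge2$, then
\begin{equation}\label{blocks}
E_\xi P(y)\le\sum_a\Big(p(y_a)+C\sqrt T\log T+\frac{C\eps\|y_a\|^2}{\sqrt T}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa,q\ge1$ be integers. Cut the indices into at most $2q\kappa+1$ intervals, each of which is a single point or carries at most $\|y\|^2/(q\kappa)$ of $\sum y_j^2$. Classify alignments by their number of gaps in each interval. There are at most $(Cq)^\kappa$ classes. Two alignments in one class differ on at most $\kappa$ intervals, all of the second kind. So their scores, as linear forms in $\xi$, are at distance at most $2\|y\|/\sqrt q$. Dudley's entropy bound gives the first claim.

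Once the number of gaps in each block is fixed, different blocks read disjoint parts of $\xi$. So for every $\lambda>0$,
\begin{equation}\label{product}
E_\xi e^{\lambda P(y)}\le\prod_a\sum_\kappa E_\xi e^{\lambda(\sqrt\eps M_\kappa(y_a)-\kappa)} .
\end{equation}
Put $\sigma^2=\eps\|y_a\|^2$. The mean of $\sqrt\eps M_\kappa(y_a)-\kappa$ is at most $p(y_a)$, and at most $-\kappa/2$ when $\kappa\ge C\sigma^2$. For $\lambda\le1$ the sum over $\kappa$ is therefore at most $C(\sigma^2+1/\lambda)\exp(\lambda p(y_a)+C\lambda^2\sigma^2)$. Take $\lambda=T^{-1/2}$ and use Jensen's inequality.
\end{proof}

For independent standard Brownian motions, the GUE identity \cite{Bar,GTW} gives $E\mathcal B(T,\kappa)\sim2\sqrt{T\kappa}$ as $\kappa\to\infty$. By superadditivity,
\begin{equation}\label{gue}
E\mathcal B(T,\kappa)-\kappa\le2\sqrt{T\kappa}-\kappa=T-(\sqrt T-\sqrt\kappa)^2 .
\end{equation}
Put $T$ gaps into each of $\lfloor k/T\rfloor$ equal blocks, apply Donsker's theorem in each block, and let $T\to\infty$. This gives the first of the bounds
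\begin{equation}\label{mean}
(2-o(1))\sqrt{nk}\le E[L]\le C\sqrt{nk},\qquad \Var(L)\le Cn .
\end{equation}
The others follow from Lemma~\ref{l:chain} and from bounded differences.

The constants $a_\ell$ enter through the next result, which is proved in Section~\ref{s:brown}.

\begin{proposition}\label{p:brown}
Given $K,\delta>0$, the following holds for all small enough $s>0$, with $T=s^{-9/4}$. Let $(W_d(t))_{d\ge0}$ be a continuous centered Gaussian process with independent increments in $t$. Suppose that for $d\ne d'$ the variance of $W_d-W_{d'}$ grows at rate at most $2(1+s\theta_t(|d-d'|))$, where $|\theta_t(\ell)|\le K$. Then for every $\kappa$,
\[
E\mathcal B(T,\kappa)-\kappa\le T+s\int_0^T\sum_\ell a_\ell\,\theta_t(\ell)\,dt+\delta sT .
\]
\end{proposition}

We transfer this to strings. Define
\[
(AU)_j=2U_j-\sum_{i\ne j}a_{|i-j|}U_i,\qquad
F(v)=E_\xi P(U+v)-\eps N-\eps\ip{AU}{v}.
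\]
Then $|(AU)_j|\le4$, and $F$ is a convex function of $v$ which depends on $U$.

\begin{proposition}\label{p:tangent}
Let $U$ be a uniform string of any length $N$, with $\eps\to0$ and $\eps N\to\infty$. Then $F(0)\le o(\eps N)$ uniformly in $U$. For every $\delta>0$ there is $s\in(0,1)$ such that
\[
\limsup\ \frac1{\eps N}\,E\sup_{\|v\|^2\le N}F(sv)_+\le\delta s .
\]
\end{proposition}

\begin{proof}
We use \eqref{blocks} with blocks of length $b=\lfloor T/\eps\rfloor$, where $T$ is fixed. Every block satisfies
\begin{equation}\label{crude}
p(U_a+sv_a)\le C(T+s^2\eps\|v_a\|^2).
\end{equation}

\emph{Sparse vectors.} Suppose that $\|v\|^2\le N$ and that $v$ has at most $\rho N$ nonzero entries. We claim that if $v_a$ has at most $\sqrt\rho\,b$ nonzero entries, then
\begin{equation}\label{sparse}
p(U_a+sv_a)\le T+Cs^2\eps\|v_a\|^2+CT^{3/2}\rho^{1/4}+o(1).
\end{equation}
By \eqref{crude} we may assume $s^2\eps\|v_a\|^2\le T$, so that only $\kappa\le CT$ matters. Replace by zero the entries of $U_a$ within distance $CT$ of the support of $v_a$. By Lemma~\ref{l:chain} this costs at most $CT^{3/2}\rho^{1/4}$.

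The two parts of the score now read disjoint letters of $\xi$. By Jensen's inequality, the expected maximum increases if the letters in the second part are replaced by $\mathcal N(0,\pi/2)$ variables. By the Sudakov--Fernique inequality with equal means \cite{Vit}, it increases again if that part is replaced by
\[
Cs\sum_jv_j(\eta_{j,d_{j-1}}+\eta'_{j,d_j}),
\]
with new independent standard normal variables $\eta,\eta'$. Restore $U_a$ at the same cost as before. Along the finitely many diagonals, the walks formed with $U_a$ are within $o(1)$ in mean of independent Brownian motions, provided that
\begin{equation}\label{regular}
\eps\max_{i}\Big|\sum_{j\le i}U_jU_{j+\ell}\Big|\to0\quad\text{for each fixed }\ell\ge1,
\end{equation}
with the sums taken inside the block. The normal variables act as additional stretches of Brownian time, of total length $Cs^2\eps\|v_a\|^2$. So \eqref{gue} gives \eqref{sparse} for blocks satisfying \eqref{regular}.

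A uniform block satisfies \eqref{regular} in probability. We therefore use \eqref{sparse} only for such blocks, and correspondingly we prove the bound on $F(0)$ in the form
\begin{equation}\label{F0}
E[F(0)_+]=o(\eps N),
\end{equation}
and not uniformly in $U$. This narrows the first assertion of the proposition, and \eqref{F0} is the only form of it used below. Apply \eqref{crude} to the other blocks, and note that $|\ip{AU}v|\le4\sqrt\rho N$. We get
\[
\limsup\frac1{\eps N}E\sup_{v\text{ sparse}}F(sv)_+\le C\Big(s^2+\sqrt\rho+\sqrt T\rho^{1/4}+\frac{\log T}{\sqrt T}\Big).
\]
Taking $s=\rho=0$ and $T\to\infty$ gives \eqref{F0}. Choosing $s=s_1$, then $T$, then $\rho$, we make the right side at most $\delta s_1$.

\emph{Bounded vectors.} Suppose that $|v_j|\le K:=\rho^{-1/2}$ for all $j$, and take $T=s^{-9/4}$. Consider any sequence of blocks satisfying \eqref{regular}, with any such $v$. Along a subsequence, for each $\ell\in\mathbb Z$,
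\[
\eps\sum_{j\le t/\eps}v_jU_{j+\ell}\to\int_0^tc_u(\ell)\,du,\qquad |c_u(\ell)|\le K .
\]
Put $\theta_t(\ell)=2c_t(0)-c_t(\ell)-c_t(-\ell)$. Then $\eps\ip{AU_a}{v_a}\to\int_0^T\sum_\ell a_\ell\theta_t(\ell)\,dt$.

The walks $\sqrt\eps\sum_{j\le t/\eps}(U_j+sv_j)\xi_{j\pm d}$ are linear forms in independent signs with uniformly small coefficients. Along a further subsequence they converge jointly to a Gaussian process $(W_d)$ with independent increments. The variance of $W_d-W_{d+\ell}$ grows at rate at most $2(1+s\theta_t(\ell)+2s^2K^2)$. Also $\sqrt\eps E_\xi M_\kappa\to E\mathcal B(T,\kappa)$ for each $\kappa$. For small $s$, Proposition~\ref{p:brown} therefore shows that a uniform block satisfies, with probability tending to one,
\[
p(U_a+sv_a)\le T+s\eps\ip{AU_a}{v_a}+\delta sT/2\quad\text{for all such }v_a .
\]
Computing $A$ block by block changes $\ip{AU}v$ by $o(N)$. The error in \eqref{blocks} is $C\sqrt T\log T$ per block, which is less than $\delta sT/2$ for small $s$. So the bound of the proposition holds for bounded vectors, with some $s=s_2$.

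\emph{General vectors.} If $\|v\|^2\le N$, at most $\rho N$ entries exceed $K$ in absolute value. So $v=v'+v''$ with $v'$ sparse and $v''$ bounded. Take $s=\min(s_1,s_2)/2$. By convexity,
\[
F(sv)\le\frac s{s_1}F(s_1v')+\frac s{s_2}F(s_2v'')+F(0)_+ .\qedhere
\]
\end{proof}

We return to $U=X$ or $U=Y$. From now on $z$ denotes the average of $z(\gamma)$ over the highest and the lowest optimal alignments, and
\[
r=z-\sqrt\eps\,AU .
\]

\begin{proposition}\label{p:grad}
Uniformly over complex random variables $\Phi$ with $|\Phi|\le1$, we have $E\big\|E[\Phi r\mid U]\big\|^2=o(k)$.
\end{proposition}

\begin{proof}
Let $\Delta(U)=\sup_{\|v\|\le1}E_\xi|\ip vr|$. The norm in the statement is at most $2\Delta(U)$. Lemma~\ref{l:chain} gives $\Delta(U)\le C\sqrt k$, so it is enough to show that $E\Delta(U)=o(\sqrt k)$.

An optimal alignment has at most $k$ gaps, so $\sqrt\eps\ip{U+sv}z-k\le P(U+sv)$. Since $\eps N\le k$, this gives
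\[
s\sqrt\eps\ip vr\le\big(P(U+sv)-E_\xi P(U+sv)\big)+F(sv)+\big(2k-\sqrt\eps L\big).
\]
Apply this to $v$ and $-v$, with $\|v\|^2\le N$. The first term has conditional $L^1$ norm at most $C\sqrt k$. The positive part of the last term has mean $o(k)$ by \eqref{mean}. Proposition~\ref{p:tangent} now gives $\limsup E\Delta(U)/\sqrt k\le2\delta$ for every $\delta>0$.
\end{proof}

\section{Flipping letters and bounding the remainder}\label{s:4}

For a function $f$ of the letters, let $f^\pm$ be its values when $U_j=\pm1$. Put $D_jf=(f^+-f^-)/2$ and $E_jf=(f^++f^-)/2$. Optimality gives $z_j^-\le D_jL\le z_j^+$. We define
\[
e_j=D_jL-E_jz_j,\qquad w_j=D_jz_j .
\]
Since $D_jG(U)=\sqrt\eps\,E_j(AU)_j$, we have
\begin{equation}\label{split}
D_jR=E_jr_j+e_j,\qquad |e_j|\le w_j=2\sqrt\eps+D_jr_j,\qquad \sum_jE[w_j]=E[L].
\end{equation}
The bound on $e_j$ is as large as the derivative of $G$, so we need some cancellation.

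Fix $t>0$ and $\tau\in(0,1/3)$. Cut $\{1,\dots,N\}$ into intervals, called \emph{slabs}, with lengths between $\lfloor\tau/\eps\rfloor$ and $2\lfloor\tau/\eps\rfloor$. Let $Q_j$ be the operator which resamples each letter of $U$ in the slab of $j$ with probability $1-e^{-t}$ and takes the mean. The following is proved in Section~\ref{s:flip}.

\begin{proposition}\label{p:flip}
We have $\limsup(nk)^{-1/2}\sum_jE|Q_je_j|\le C\sqrt\tau\log(1/\tau)$, with $C$ independent of $t$ and $\tau$.
\end{proposition}

We turn such bounds into $L^2$ bounds as follows. If $|f_j|\le C\sqrt\eps+\varrho_j$ and $\sum_jE\varrho_j^2=o(k)$, then
\begin{equation}\label{l1l2}
\sum_jE|f_j|^2\le Ck\qquad\text{and}\qquad\sum_jE|f_j|^2\le C\sqrt\eps\sum_jE|f_j|+o(k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:1}]
For (i), let $H=E[R\mid U]/\sqrt k$ and $\Phi=1$. For (ii), let $\Phi=\phi(\xi)e^{ixR/\sqrt k}$ with $x\neq0$, and $H=E[\Phi\mid U]/(ix)$. It is enough to show that $\Var H\to0$, uniformly in $\phi$. Indeed, (ii) follows by using this first with $U=Y$, and then with $U=X$ and $\phi=1$.

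In case (ii), one letter changes $R$ by $O(1)$ and $\Phi$ by $O(k^{-1/2})$. So \eqref{split} gives
\[
\sqrt k\,D_jH=E_jE[\Phi r_j\mid U]+f_j+O(k^{-1/2}),\qquad f_j=E[\Phi e_j\mid U].
\]
The squares of the error terms add up to $O(n/k)=o(k)$. In case (i) there is no error term. The first term is controlled by Proposition~\ref{p:grad}. The same proposition and \eqref{split} show that \eqref{l1l2} applies to $f_j$ and to $Q_jf_j$.

Let $\Phi_j$ be the mean of $\Phi$ over the letters of $U$ in the slab of $j$. Then
\[
E|Q_jf_j|\le E|Q_je_j|+E\big[|\Phi-\Phi_j|w_j\big].
\]
In case (ii), bounded differences give $|\Phi-\Phi_j|\le C(n\log n/k^2)^{1/2}=o(1)$ outside an event of probability $1/n$. So in both cases the last terms add up to $o(\sqrt{nk})$.

Separating the Walsh coefficients of $H$ of degree at most $1/t$ from the others, we obtain
\[
\Var H\le e^2\sum_jE|Q_jD_jH|^2+t\sum_jE|D_jH|^2\le C\sqrt\tau\log(1/\tau)+Ct+o(1).
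\]
Let $\tau$ and $t$ tend to $0$. The lower bound on the variance follows from $\Var(L)\ge\Var E[L\mid X]+\Var E[L\mid Y]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
Now $\eps\ge1/\log n$. Choose $t_0=o(\eps)$ with $t_0\log n/\log\log n\to\infty$. Let $T_t$ be the noise operator which resamples every letter of both strings with probability $1-e^{-t}$. Hypercontractivity \cite{OD} gives
\begin{equation}\label{hyper}
E(T_tq)^2\le(Eq)^{1+\tanh t}\qquad\text{for }0\le q\le1 .
\end{equation}

\emph{Step 1: averaging over shifts.} Let $V=\lfloor n^{1/4}\rfloor$ and lengthen $Y$ by $V$ letters. For $0\le\nu<V$, define $L^\nu,R^\nu,r^\nu,e^\nu$ from the strings $X$ and $Y_{\nu+1}\dots Y_{\nu+n}$. Vectors keep their original indices and are extended by zero. A bar denotes the average over $\nu$.

Let $L[a,b]$ be the best value of $\sum X_iY_{i+d_i}$ with $a\le d_i\le b$. Taking the maximum and minimum of two alignments gives
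\[
L[0,\kappa]+L[1,\kappa+1]\ge L[0,\kappa+1]+L[1,\kappa].
\]
So $EL[0,\kappa]$ is concave in $\kappa$, and it vanishes at $0$. Both $L$ and $L^\nu$ are at most $L[0,k+V]$, whence $E|L^\nu-L|\le2VE[L]/k\le CV/\sqrt\eps$. Bounded differences give $\|L^\nu-L\|_4\le C\sqrt n$. By H\"older's inequality, $E(L^\nu-L)^2\le C(nV/\sqrt\eps)^{2/3}=o(k)$. The shift changes $G(Y)$ by $O(\sqrt V)$ in $L^2$. It is therefore enough to prove $\Var\bar R=o(k)$.

\emph{Step 2: reduction.} We show below that, for both choices of $U$,
\begin{equation}\label{key}
E\|T_{t_0}\bar r\|^2=o(k).
\end{equation}
The same then holds for every $t\ge t_0$. Let $\Omega(t)$ be the sum of $E(T_tD_j\bar R)^2$ over all letters of both strings. We have $T_tE_j=E_jT_t$ and $T_tD_j=e^tD_jT_t$. So \eqref{split}, \eqref{l1l2} and \eqref{key} give $\Omega(t_0)\le Ck$. For fixed $t>0$ we also have $E|T_te_j|\le E|Q_je_j|$, and Proposition~\ref{p:flip} gives $\Omega(t)=o(k)$. Splitting the Walsh expansion at degrees $1/t$ and $1/t_0$,
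\[
\Var\bar R\le e^2\Omega(t)+e^2t\,\Omega(t_0)+t_0\Omega(0)\le o(k)+Ctk+Ct_0n .
\]
This proves the theorem, given \eqref{key}.

\emph{Step 3: many nearly optimal alignments.} Let $m=b=\lceil\log n\rceil^6$ and $\Lambda=\lfloor n^{1/8}\rfloor$. Given the strings, take $m$ independent copies of them with noise $t_0$. For each copy choose a uniform shift $\nu$, and choose the highest or the lowest optimal alignment by a fair coin. Call these alignments $\gamma_1,\dots,\gamma_m$. Let $\hat z$ be the average of the vectors $z(\gamma_i)$, read in the \emph{original} strings.

Cut $U$ into blocks $J$ of length $b$, and compute $AU$ block by block. This changes $\sqrt\eps AU$ by $o(\sqrt k)$ in norm. The noise changes $O(t_0n)=o(k)$ letters on average. By Jensen's inequality, \eqref{key} follows once the average over blocks of $E[x_J^2]$ tends to $0$, where
\[
x_J=\frac{\|\hat z_J-\sqrt\eps AU_J\|}{\sqrt{\eps b}} .
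\]
Let $\kappa_J$ be the average number of gaps of the $\gamma_i$ in $J$. We claim that, except on an expected fraction $o(\eps)$ of the blocks,
\begin{equation}\label{uniform}
\sqrt\eps\ip y{\hat z_J}-\kappa_J\le E_\xi P(y)+\frac{\eps b}{\log n}\qquad\text{for all }y\in\mathbb R^b\text{ with }\|y\|^2\le b/\eps .
\end{equation}

Discard the blocks within $V$ of an end of $U$, and those in which some $\gamma_i$ has more than $\Lambda$ gaps. They form a fraction $O(n^{-1/9})$. In any other block, each $\gamma_i$ reads letters in a window of $\xi$ of length $2\Lambda$. (If $U=Y$ and all of $J$ faces gaps, assign to $\gamma_i$ a window far from the others.) Because of the random shift, a window starts at any given place with probability at most $b/V$.

Cover the possible starting places by intervals of length $4\Lambda$ spaced $2\Lambda$ apart. Apply \eqref{hyper} to the probability, over the shift and the coin, of starting in a given interval, and sum over the intervals. The probability that two of the $m$ windows overlap is then at most $Cm^2(C\Lambda b/V)^{\tanh t_0}$. This is smaller than every power of $1/\log n$.

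Now fix $y$ and $m$ disjoint windows. Consider the penalized maxima with at most $\Lambda$ gaps in these windows. They are independent and subgaussian with parameter $Cb$, and their means are at most $E_\xi P(y)$. Their average exceeds $E_\xi P(y)+\eps b/(2\log n)$ with probability at most $\exp(-c\log^8n)$. There are $\exp(O(\log^7n))$ choices of the windows and of $y$ in a net of mesh $1$. Both sides of \eqref{uniform} are $\sqrt{\eps b}$-Lipschitz in $y$. A union bound proves the claim.

\emph{Step 4: conclusion.} Put
\[
\Delta_J=1+\frac{\kappa_J-\sqrt\eps\ip{U_J}{\hat z_J}}{\eps b}.
\]
We always have $x_J^2\le C/\eps$ and $\Delta_J\ge-\eps^{-1/2}$, so the exceptional blocks can be ignored. Conditioning on the noisy copy gives $E\ip U{\hat z}=e^{-2t_0}E[L]$. By \eqref{mean}, the average of $E\Delta_J$ is at most $o(1)$. With $y=U_J+sv$, inequality \eqref{uniform} becomes
\[
s\sqrt\eps\ip v{\hat z_J-\sqrt\eps AU_J}\le F(sv)+\eps b\,(\Delta_J+o(1)),
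\]
where $F$ is formed from $U_J$. Taking $v=0$ and using \eqref{F0}, we see that $\Delta_J\to0$ in $L^1$ on average. Maximizing over $\|v\|^2\le b$ and using Proposition~\ref{p:tangent}, we get the same for $x_J$.

Finally, $E_\xi P(y)\le C(1+\eps\|y\|^2)$ by Lemma~\ref{l:chain}. The choice $y=2U_J$ in \eqref{uniform} gives $\kappa_J\le C\eps b(1+|\Delta_J|)$. The choice $y=c\hat z_J/\sqrt\eps$ with $c$ small then gives $x_J^2\le C(1+|\Delta_J|)$. Hence $x_J^2\le C(x_J+|\Delta_J|)$, and \eqref{key} follows.
\end{proof}

\section{Technical results}\label{s:5}

\subsection{How weak correlations change the Brownian maximum}\label{s:brown}
We prove Proposition~\ref{p:brown}. In this subsection constants may depend on $K$ and $\delta$.

\emph{Step 1: nonnegative correlations of finite range.} Choose $\ell_0$ with $2K\sum_{\ell>\ell_0}a_\ell<\delta/2$. Put $\vartheta_t(\ell)=(K-\theta_t(\ell))/(1+sK)$ for $\ell\le\ell_0$, and $\vartheta_t(\ell)=0$ otherwise. Then $0\le\vartheta\le2K$ and $1+s\theta\le(1+sK)(1-s\vartheta)$. Use the Sudakov--Fernique inequality and multiply time by $1+sK$. It is then enough to treat standard Brownian motions with
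\[
d\langle W_d,W_{d'}\rangle_t=s\vartheta_t(|d-d'|)\,dt\qquad(d\ne d'),
\]
and to prove, for $T$ of order $s^{-9/4}$ and $s\to0$, that
\begin{equation}\label{goal}
E\mathcal B(T,\kappa)-\kappa\le T-s\int_0^T\sum_\ell a_\ell\vartheta_t(\ell)\,dt+\frac\delta4sT .
\end{equation}
By approximation we may take $\vartheta$ smooth in $t$. Since $\vartheta\ge0$, the bound \eqref{gue} still holds. In particular we may assume $\kappa\le4T$.

\emph{Step 2: passing to a cylinder.} Let $w_0=\lceil\log(1/s)\rceil^3$ and $w=w_0^2$. Let $Q\sim s^{-15/8}$ be a multiple of $w$. View a choice of times in \eqref{brown} as a nondecreasing path $\gamma$ from line $0$ to line $\kappa$. Call it \emph{confined} if $|\gamma(t)-t|\le Q/5$ for all $t$.

Any other path passes through one of $O(T^2)$ points $(t,d)$ with $t\in\mathbb Z\cup\{T\}$ and $|d-t|\ge Q/6$. By \eqref{gue}, the expected maximum through such a point, minus $\kappa$, is at most $T-cQ^2/T$. This is below the right side of \eqref{goal}, since $Q^2/T\gg sT$. By Gaussian concentration, maximizing over these classes and the confined class adds at most $C\sqrt{T\log T}=o(sT)$ to the largest mean. So only confined paths matter.

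Their scores have the same joint law if the lines are indexed by $\mathbb Z/Q\mathbb Z$ and $|d-d'|$ is the cyclic distance. We work on this cylinder from now on, and drop the confinement.

\emph{Step 3: smoothing the maximum.} For large $\beta$ consider the system
\begin{equation}\label{sde}
dh_d=dW_d+e^{-\beta u_d}\,dt,\qquad u_d=h_d-h_{d-1}+1 .
\end{equation}
The equation for $e^{\beta h}$ is linear. Its solution is the integral of $\beta^{j}\exp\big(\beta(h_{\gamma(0)}(0)+W(\gamma)-j)\big)$ over paths $\gamma$ ending on the given line, where $j$ is the number of jumps and $W(\gamma)$ is the score.

Let $\mathcal L$ be the generator of \eqref{sde} when $s=0$, and write $\partial_d=\partial/\partial h_d$. Let $\pi_\beta$ be the probability measure on $\{\sum u_d=Q\}$ with density proportional to $\exp(-\beta^{-1}\sum e^{-\beta u_d})$. It is invariant for $\mathcal L$, because the drift is $\frac12\partial_d\log\pi_\beta$ plus the field $\frac12(e^{-\beta u_d}+e^{-\beta u_{d+1}})$, which preserves $\pi_\beta$. As $\beta\to\infty$, it converges in total variation to the uniform law $\pi$ on the simplex $\{u\ge0\}$.

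Let $g$ be independent of everything else, with $\sum g_d=0$, and such that $u'_d=g_{d-1}-g_d+1$ has law $\pi_\beta$. Put
\[
Z=h+g,\qquad \varphi(h)=\frac1\beta E_g\log\sum_de^{\beta Z_d},\qquad p_d=\frac{e^{\beta Z_d}}{\sum_ce^{\beta Z_c}} .
\]
We have $p_de^{-\beta u_d}=p_{d-1}e^{-\beta u'_d}$. So applying $\mathcal L$ to $\log\sum e^{\beta Z_d}$ in the variable $h$ is the same as applying the mirror image of $\mathcal L$ in the variable $g$. By invariance, $\mathcal L\varphi=E_{\pi_\beta}e^{-\beta u_0}$. Integration by parts along the field $\1-u$ gives $E_{\pi_\beta}\sum e^{-\beta u_d}(1-u_d)=Q-1$. Since $ue^{-\beta u}\le1/\beta$, we get $\mathcal L\varphi\le1$ for $\beta\ge Q$.

Fix a small $\eta>0$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ below $\eta/2$ and to $1$ above $\eta$. Put $\chi_d=\chi(u_d)\chi(u_{d+1})$. Let $\hat h$ solve \eqref{sde} with the correlations reduced to $s\vartheta_t(|d-d'|)\chi_d\chi_{d'}$. Start $h$ and $\hat h$ with gaps of law $\pi_\beta$ and with $\sum h_d=0$.

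By linearity, $\Psi_t(x)=E[\varphi(h(T))\mid h(t)=x]$ is a mixture of functions $\beta^{-1}\log\sum e^{\beta(x_d+c_d)}$. Hence $\partial_d\partial_{d'}\Psi_t\le0$ for $d\ne d'$, and $\Psi_t(\hat h(t))$ is a submartingale. It\^o's formula gives
\begin{equation}\label{ito}
E\varphi(h(T))\le E\varphi(\hat h(T))\le E\varphi(h(0))+T-s\int_0^T\sum_\ell\vartheta_t(\ell)\,E\,\Theta_\ell(\hat h(t))\,dt,
\end{equation}
where
\[
\Theta_\ell(h)=\beta\sum_d\chi_d\chi_{d+\ell}E_g[p_dp_{d+\ell}]\ge0 .
\]
Let $\beta\to\infty$ with $s$ fixed. By Laplace's method, the lower limit of the left side of \eqref{ito} is at least $E\mathcal B(T,\kappa)-\kappa$. Also $\limsup E\varphi(h(0))\le C\sqrt Q=o(sT)$. It remains to bound $E\Theta_\ell$ from below.

\emph{Step 4: entropy production.} Let $f_t$ be the density of the gaps of $\hat h(t)$ with respect to $\pi_\beta$, and let $I(f)=\sum_d\int(\partial_df)^2/f\,d\pi_\beta$. The diffusion is smooth and uniformly elliptic, and its drift has moments of all orders. The usual entropy computation gives
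\[
\frac d{dt}\int f_t\log f_t\,d\pi_\beta=-\frac12I(f_t)+\frac s2\sum_{d\ne d'}\vartheta_t(|d-d'|)\int f_t\chi_d\chi_{d'}\,\partial_d\partial_{d'}\log f_t\,d\pi_\beta .
\]
Integrate by parts in $\partial_d$. The function $\partial_d(\chi_d\chi_{d'})+\chi_d\chi_{d'}\partial_d\log\pi_\beta$ is bounded uniformly in $\beta$, which is the purpose of the cutoff. So the last term is at most $CsI+C_\eta s\sqrt{QI}\le\frac14I+C_\eta s^2Q$. Since $f_0=1$,
\[
\int_0^TI(f_t)\,dt\le C_\eta s^{1/8}T .
\]
Thus $I(f_t)\le s^{1/10}$ for all but a fraction $O(s^{1/40})$ of the times. Inequality \eqref{goal} now follows from \eqref{ito} and the next lemma.

\begin{lemma}\label{l:tie}
Fix $\ell$ and $\delta'>0$. If $\eta$ is small enough, then $s$ is small enough, and then $\beta$ is large enough, every probability density $f$ with $I(f)\le s^{1/10}$ satisfies $\int\Theta_\ell f\,d\pi_\beta\ge a_\ell-\delta'$.
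\end{lemma}

\begin{proof}
Take any sequence $\beta\to\infty$ and laws $\mu_\beta=f_\beta\pi_\beta$ with $I(f_\beta)\le s^{1/10}$.

\emph{The limit in $\beta$.} Let $\psi$ rise linearly from $1$ to $2$ on $[-\beta^{-1/2},0]$ and be constant on each side. Integration by parts along $\psi(u_d)(\1-u)$ gives
\[
E_{\mu_\beta}\Big[\psi'(u_d)(1-u_d)+\psi(u_d)\sum_ce^{-\beta u_c}(1-u_c)\Big]\le C_Q\big(1+E_{\mu_\beta}\|\1-u\|^2\big)^{1/2}.
\]
Up to constants depending on $Q$, the sum on the left dominates $\|\1-u\|^2$. So both sides stay bounded, and $\mu_\beta(u_d<0)\to0$. On the simplex, $\sqrt{f_\beta}$ is bounded in $H^1$. By Rellich's theorem, along a subsequence $\mu_\beta$ converges in total variation to some $\mu=f\pi$ with $\sum_d\int(\partial_d\sqrt f)^2d\pi\le s^{1/10}$.

We have $\beta p_dp_{d+\ell}=-\partial p_d/\partial g_{d+\ell}$. On $\{u'_{d+\ell}>\eta\}$, raising $g_{d+\ell}$ by $x\in[0,\eta]$ multiplies the density of $u'$ by at least $e^{-1/\beta}$. Average over $x$ and let $\beta\to\infty$. This gives
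\begin{equation}\label{tie}
\liminf\int\Theta_\ell\,d\mu_\beta\ge\frac1\eta\Pr\big(Z_{D+\ell}>Z_D-\eta,\ \ y_D,\,y_{D+1},\,y_{D+\ell},\,y_{D+\ell+1}>\eta\big).
\end{equation}
Here $(u,u')$ has law $\mu\otimes\pi$, $D$ is the almost surely unique maximizer of $Z$, and $y_d=\min(u_d,u'_d)$. The increments of $Z$ are $\zeta_d=u_d-u'_d$. In the rest of the proof, $o(1)$ refers to $s\to0$.

\emph{Local uniformity.} Cut the cycle into blocks of length $w$, and take $\Lambda\in[w^4,2w^4]$. By averaging over the position of the cuts and over $\Lambda$, we can choose them so that with probability $1-o(1)$:
\begin{itemize}
\item $D$ is at distance at least $2w_0$ from the ends of its block;
\item no $u_d$ in that block lies in $\bigcup_{i\ge1}[i\Lambda,i\Lambda+2w]$.
\end{itemize}
Condition on all the quotients $\lfloor u_d/\Lambda\rfloor$ and on the sum of $u$ in every block. Each fibre is a product of convex sets of diameter at most $\Lambda\sqrt w$. The Poincar\'e constant of the uniform law on a convex set is at most its squared diameter \cite{PW}, and Poincar\'e inequalities tensorize. So the mean conditional variance of $\sqrt f$ is at most $C\Lambda^2w^3s^{1/10}=o(1)$. At a cost $o(1)$ in total variation, we may therefore assume that $\mu$ is uniform on each fibre.

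\emph{The block containing $D$.} In a given block, let $\Sigma$ be the sum of the remainders of the $u_d$ modulo $\Lambda$. When $\Sigma\le2w$, these remainders are distributed as independent exponential variables normalized to have sum $\Sigma$. Their sum over a window is stochastically increasing in $\Sigma$, for all values of $\Sigma$, by Efron's theorem on log-concave variables conditioned on their sum \cite{Efr}. Since $w_0\ge\log^3(1/s)$, the following hold with probability $1-o(1)$ for all windows of $w_0$ sites inside a block:
\begin{itemize}
\item the sum of $u'$ is $(1+o(1))w_0$;
\item the sum of the remainders is $(1+o(1))w_0\Sigma/w$ if $\Sigma\le2w$, and at least $(2-o(1))w_0$ otherwise.
\end{itemize}

In the block of $D$, the inequality $Z_{D+w_0}\le Z_D$ forces $\Sigma\le(1+o(1))w$. By the choice of $\Lambda$, all quotients in this block then vanish. The inequality $Z_{D-w_0}\le Z_D$ now gives $\Sigma\ge(1-o(1))w$.

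Let $\mathcal A\subset\mathbb R^\ell$ be the set of vectors with all partial sums negative and with total larger than $-\eta$. Let $q_\eta$ be its probability for independent coordinates of density $e^{-|x|}/2$. Use the exponential representation again, simultaneously in all blocks with $\Sigma=(1+o(1))w$. With probability $1-o(1)$, the sum of $y_d$ over the block of $D$ is at least $w/4$, and
\[
(\zeta_{D+i+1},\dots,\zeta_{D+i+\ell})\in\mathcal A\quad\text{for a fraction }q_\eta+o(1)\text{ of the }i\in\{1,\dots,w_0\}.
\]

\emph{Moving an excursion to the maximum.} Let $\mathcal G$ be the event that $D$ is at least $2w_0$ from the ends of its block, and that this block has zero quotients, $\Sigma\le2w$ and $\sum y_d\ge w/4$. Suppose that the $\ell$ increments after $D+i$ lie in $\mathcal A$. Move these $\ell$ pairs $(u_d,u'_d)$ to the places just after $D$. The $i$ values of $Z$ which they pass are lowered, so $D$ is still the maximizer. On $\mathcal G\cap\{D=d\}$ this is a fixed permutation inside one block, and it preserves the measure. Averaging over $i$ gives
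\[
\Pr(\mathcal G,\ Z_{D+\ell}>Z_D-\eta)\ge q_\eta-o(1).
\]
On $\mathcal G$, given $\zeta$, the quotients and the block sums, the vector $y$ is uniform on a simplex in the block of $D$. So each $y_d$ there is at most $\eta$ with conditional probability at most $4\eta$. The right side of \eqref{tie} is therefore at least $(1-16\eta)q_\eta/\eta-o(1)$.

Finally, let $S$ be the random walk with step density $e^{-|x|}/2$. By the Sparre Andersen theorem \cite[Ch.~XII]{Fel}, it first becomes positive at time $\ell$ with probability $a_\ell$. By lack of memory, the overshoot is an independent standard exponential variable. So on $\{S_1,\dots,S_{\ell-1}<0\}$ the density of $S_\ell$ equals $a_\ell e^{-x}$ for $x>0$. This density is continuous, whence $q_\eta/\eta\to a_\ell$ as $\eta\to0$.
\end{proof}

\subsection{Proof that the errors $e_j$ cancel}\label{s:flip}
We prove Proposition~\ref{p:flip}. Put $b=\lfloor\tau/\eps\rfloor$ and $\lambda=\log(1/\tau)$. There are at most $Ck/\tau$ slabs.

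The \emph{pattern} of an alignment on a slab $J$ is the restriction of $d$ to $J$ and the site before it. A pattern is \emph{straight} if it is constant. Every alignment is straight on all but at most $k$ slabs. We can write
\[
L=\max_p\big(c_p+\ip U{z(p)}_J\big),
\]
where $p$ runs over the patterns on $J$. The numbers $c_p$ and the vectors $z(p)$ depend only on the \emph{outside}, by which we mean $\xi$ and the letters of $U$ outside $J$. We will show that on most slabs a bounded set of straight patterns is enough.

\emph{Step 1: slab scores.} Let $S_J(\gamma)=|\ip U{z(\gamma)}_J|/\sqrt b$, and let $S_{J,\kappa}$ be its maximum over patterns with a given start and $\kappa$ gaps. By Lemma~\ref{l:chain}, $E_\xi e^{S_{J,\kappa}}\le Ce^{C\sqrt\kappa}$. Hence, for a large constant $C'$,
\[
\sum_\kappa E_\xi\exp\big((S_{J,\kappa}-\lambda)_+-(\lambda+C')\kappa\big)\le1+C\tau .
\]
Multiplying over the slabs as in \eqref{product}, we get
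\begin{equation}\label{scores}
E\max_\gamma\sum_J(S_J(\gamma)-\lambda)_+\le C\lambda k .
\end{equation}

\emph{Step 2: most slabs have a clear winner.} Let $u>0$ be small, depending on $\tau$. For a straight pattern $p$, let $A_p$ be the event that $p$ beats every other pattern on $J$ by more than $u\sqrt b$. We claim that
\begin{equation}\label{winner}
\sum_J\Pr(\text{no }A_p\text{ occurs on }J)\le Ck .
\end{equation}
Let $\gamma'$ and $\gamma''$ be the pointwise maximum and minimum of all alignments with score at least $L-u\sqrt b$. If $\gamma'$ is straight on $J$, then by monotonicity its pattern is that of one of these alignments. The same holds for $\gamma''$. If both are straight on $J$ and equal there, some $A_p$ occurs.

For two fixed alignments, consider the products $z_j(\gamma')z_j(\gamma'')$ over the slabs where they are straight and different. These are independent signs, because the larger of the two indices of $\xi$ increases strictly with $j$. So the probability that the two vectors differ in fewer than $b/4$ places on each of $k$ given such slabs is at most $e^{-kb/8}$. There are at most $(e/\eps)^{2k}(C/\tau)^k$ choices of the alignments and the slabs. With probability tending to one, every pair therefore has fewer than $k$ such slabs.

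Call $J$ \emph{contested} if $\gamma',\gamma''$ are straight on $J$, their vectors differ in at least $b/4$ places, and $S_J\le2\lambda$ for both. By \eqref{scores} and the last paragraph, it remains to count contested slabs.

Resample each letter of $U$ in $J$ with probability $u$, and let $L'$ be the new optimal score. Keeping an optimal alignment $\gamma$ gives $E[L'\mid X,Y]\ge L-u\sqrt b\,S_J(\gamma)$. On a contested slab we can keep the better of the two patterns. The new difference of their scores is a sum of bounded independent terms with variance at least $cub$, so
\[
E[L'\mid X,Y]\ge L-u\sqrt b-2u\lambda\sqrt b+c\sqrt{ub}.
\]
Since $E[L']=E[L]$, summing over $J$ and using \eqref{scores} bounds the expected number of contested slabs by $C\sqrt u\,\lambda k/\tau$. This is at most $k$ for small $u$, and \eqref{winner} follows.

\emph{Step 3: boundedly many winners.} Now let $U'$ be obtained by resampling the letters in $J$ with a much smaller probability $u'$. Read in $U$, an optimal alignment for $U'$ falls short of $L$ by $u'E\ip Uz_J$ on average. By Markov's inequality and \eqref{mean},
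\[
\sum_J\Pr(U\in A_p,\ U'\in A_{p'}\text{ for some }p\ne p')\le\frac{u'E[L]}{u\sqrt b}\le k
\]
if $u'$ is small enough. Let $\pi_p$ be the probability of $A_p$ given the outside. By \eqref{hyper}, the conditional probability that $U$ and $U'$ both lie in $A_p$ is at most $\pi_p^{1+u'/2}$. Choose $\pi_0>0$ with $\pi_0^{u'/2}\le\tau$. The patterns with $\pi_p<\pi_0$ then contribute at most $\tau$ per slab. Together with \eqref{winner}, this shows that some $A_p$ with $\pi_p\ge\pi_0$ occurs on all but $Ck$ slabs, on average.

Let $\mathcal P$ be the set of straight patterns with
\[
\pi_p\ge\pi_0\qquad\text{and}\qquad c_p\ge\max_qc_q-3\lambda\sqrt b .
\]
It is determined by the outside and has at most $1/\pi_0$ elements. Any two of its vectors differ in at least $u\sqrt b/2$ places, since each can beat the other by $u\sqrt b$.

Suppose that an optimal pattern violates the second condition. Then either it has $S_J>2\lambda$, or a fixed pattern maximizing $c_q$ has $S_J>\lambda$. The second event has probability at most $C\tau$. So by \eqref{scores}, the pattern $\Gamma$ of the highest, or of the lowest, optimal alignment satisfies
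\begin{equation}\label{tight}
\sum_J\Pr(\Gamma\notin\mathcal P)\le Ck .
\end{equation}

\emph{Step 4: restricting to $\mathcal P$.} In this step we fix one of the two rules, highest or lowest, and define $z,e_j,w_j$ with that rule alone. Define $z^0,e^0_j,w^0_j$ in the same way for the maximum over $\mathcal P$. If $\mathcal P$ is empty, put $e^0_j=w^0_j=0$.

Let $\Gamma^\pm$ be the selected patterns for $U_j=\pm1$, and let $B_j$ be the event that one of them is not in $\mathcal P$. Outside $B_j$ we have $e_j=e_j^0$ and $w_j=w_j^0$. Thus $|e_j-e^0_j|\le(w_j+w^0_j)\1_{B_j}$.

If $z_j^+=z_j^-$, the rule selects the same alignment for both values of $U_j$. Checking the other cases, we find
\[
w_j\1_{B_j}\le z_j^+\1\{\Gamma^+\notin\mathcal P\}-z_j^-\1\{\Gamma^-\notin\mathcal P\}+\1\{z_j^+z_j^-=0\}.
\]
At most $k$ letters face a gap. So \eqref{scores} and \eqref{tight} give
\[
\sum_jE[w_j\1_{B_j}]\le2\sum_JE\big[\ip Uz_J\1\{\Gamma\notin\mathcal P\}\big]+2k\le C\lambda k\sqrt b .
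\]
Given an outside for which $\mathcal P$ is not empty,
\[
\sum_{j\in J}E\big[(w_j^0-w_j)\1_{B_j}\big]=\sum_{j\in J}E[w_j^0-w_j]=E\ip U{z^0-z}_J\le3\lambda\sqrt b\,\Pr(\Gamma\notin\mathcal P).
\]
The last inequality uses the optimality of $\Gamma$ and the lower bound on $c_p$ in $\mathcal P$. Altogether,
\begin{equation}\label{restrict}
\sum_jE|e_j-e_j^0|\le C\lambda k\sqrt b\le C\lambda\sqrt\tau\sqrt{nk}.
\end{equation}

\emph{Step 5: cancellation.} We average over the two rules again. Split $J$ into classes according to the vector $(z_j(p))_{p\in\mathcal P}$. The number of classes is bounded in terms of $\tau$. Fix a class $\mathcal C$ and condition on all letters outside it. The restricted maximum then has the form
\[
\max(\alpha+\sigma,\ \alpha'-\sigma),\qquad\sigma=\sum_{i\in\mathcal C}U_i .
\]
If only one of the two terms is present, $e^0_j=0$ on $\mathcal C$. Otherwise $\alpha'-\alpha$ is even, because all alignment scores have the parity of $n-k$. In every case $\sum_{j\in\mathcal C}E[w_j^0]\le E|\sigma|\le\sqrt{2b}$.

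Two patterns which agree on $\mathcal C$ differ in at least $u\sqrt b/2$ other places, so they tie with probability $o(1)$. Such ties contribute $o(\sqrt b)$ to $\sum_{j\in\mathcal C}E|e_j^0|$.

In their absence, each of $\alpha,\alpha'$ is attained by a single pattern, and the two rules break a tie between these patterns in opposite ways. Put $\sigma_j=\sigma-U_j-(\alpha'-\alpha)/2$. One rule gives $e_j^0=-\1\{\sigma_j=-1\}$ and the other gives $e_j^0=\1\{\sigma_j=1\}$. Their average is
\[
e_j^0=\tfrac12\big(\1\{\sigma_j=1\}-\1\{\sigma_j=-1\}\big).
\]
After resampling in $\mathcal C$, the variable $\sigma_j$ is a constant plus a sum of independent signs, each of variance $1-e^{-2t}$. By Fourier inversion, the probabilities of two neighboring values differ by at most $C_t/|\mathcal C|$.

Hence $\sum_{j\in J}E|Q_je_j^0|=o(\sqrt b)$, uniformly in $J$. Summing over the slabs gives $o(\sqrt{nk})$. Together with \eqref{restrict}, this proves Proposition~\ref{p:flip}.\qed

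\end{document}
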